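# Consideration Circuits: Tight Size Separations Between Trees and Dense Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consideration circuit is a choice model built from multinomial logit (MNL) units on a directed acyclic graph. Xiao and Jia (2026), who introduced the model, found that trees and densely connected graphs predict almost equally well, and left the theory of connectivity open. We determine the worst-case value of connectivity at every fixed depth, for polynomially bounded tastes. On a task with $m$ binary menus and two features, the smallest dense circuit of depth $k$ has $m^{1/(k-1)+o(1)}$ nodes, whereas trees of any fixed depth need $m^{1-o(1)}$ nodes. Unfolding a graph into a tree is therefore optimal in its exponent. We also determine how far the known sizes of universal circuits can be reduced. For $N$ one-hot items, the depth-3 bound falls from order $N2^N$ to $2^{N/2}$ times a polynomial. Under polynomial bounds on the depth and the logarithm of the norm, this is optimal up to a polynomial factor, and trees need $2^N$ nodes up to such a factor. For general features, the depth-4 bound falls from $m^2+m+3$ nodes to $5m+6$, and $m$ nodes can be necessary. All lower bounds allow arbitrary edge biases.

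## 1. Introduction

In a multistage choice model, early stages nominate items and later stages decide among the nominations. The consideration circuits of Xiao and Jia (2026) implement each stage with MNL units. Their architecture involves two decisions: how many stages to use, and whether a unit may report to more than one successor. In a tree it may not. In a dense circuit it reports to the whole next layer.

Xiao and Jia study the first decision through the norm of the taste vectors. They examine the second experimentally. On two hotel datasets, added depth helps much more than added edges, so they adopt trees and defer a theoretical treatment of connectivity.

How much can be lost by using a tree? Duplicating shared units converts an $n$-node circuit of depth $k$ into a tree with at most $n^{k-1}$ nodes. We show that this exponent cannot be lowered, even if the tree is allowed any larger constant depth and any polynomial norm. On our task, the saving from depth is available only to circuits that share units.

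The paper makes three contributions.

- **A tight separation at every depth.** On a task with $m$ menus, the optimal size at depth $k$ is $m^{1/(k-1)+o(1)}$ for dense circuits and $m^{1+o(1)}$ for trees. Polynomially smaller trees are asymptotically no better than a fair coin.
- **The size of universality for one-hot items.** Dense depth-3 circuits realize every deterministic table with $O(N^32^{N/2})$ nodes. For almost every table this is nearly optimal, and trees need nearly its square. These lower bounds allow polynomial depth and exponential norm.
- **Linear size for general features.** Depth 4 is universal with logarithmic norm and $5m+6$ nodes, which is optimal up to a constant factor.

### 1.1. Related Work

**Expressiveness of choice models.** Chang et al. (2022) characterize when mixed logit approximates all random-utility models. The closest work to ours is Xiao and Jia (2026). They give universal circuits with $N2^{N-1}-N+2$ nodes at depth 3 for affinely independent catalogs, and with $m^2+m+3$ nodes at depth 4 in general. Their lower bounds concern norm rather than node count.

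**Formulas and circuits.** Trees and graphs are the analogues of Boolean formulas and circuits. For bounded-depth AND/OR circuits, Rossman (2018) shows that unfolding is optimal up to a constant factor in the exponent. Our bound for almost all tables uses the counting method of Shannon (1949). Square-root savings from storing a table in the edges are known for Boolean circuits (Dančík 1996) and ReLU networks (Yun et al. 2019). We adapt that idea to units that can only average their inputs.

**Oscillation and approximation arguments.** Creating many oscillations by composition, and bounding them by counting polynomial pieces, follows Montúfar et al. (2014) and Telgarsky (2016). Lower bounds for sigmoid networks with polynomial weights use rational approximation (Siu et al. 1994) and piecewise Taylor approximation (Li et al. 2026). Our additional difficulty is a softmax over many inputs, whose cost must stay nearly linear in the total complexity of those inputs. We reduce it to classical bounds on upper envelopes (Szemerédi 1974, Sharir and Agarwal 1995).

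## 2. Preliminaries

We use the model of Xiao and Jia (2026). A catalog $X$ consists of $N$ items with features $x_i\in\mathbb R^d$, and a menu is a nonempty set $S$ of items. A circuit is a finite directed acyclic graph with one sink, a taste $w_v\in\mathbb R^d$ at each node, and a bias $b_{uv}\in\mathbb R$ on each edge. On menu $S$, node $v$ produces a distribution $p_v$ with summary $\mu_v=\sum_{i\in S}p_v(i)x_i$. At sources and interior nodes, respectively,

$$
p_v(i)=\frac{e^{w_v^\top x_i}}{\sum_{j\in S}e^{w_v^\top x_j}},
\qquad
p_v=\frac{\sum_{u\to v}e^{w_v^\top\mu_u+b_{uv}}\,p_u}{\sum_{u\to v}e^{w_v^\top\mu_u+b_{uv}}}.
$$

The output is the sink's distribution. *Size* is the number of nodes, *depth* is the number of nodes on a longest path, and *norm* is $\max_v\|w_v\|_2$. Biases are unrestricted.

A *table* assigns a target $c(S)\in S$ to each menu in a finite family. A circuit has error at most $\epsilon$ if every target receives probability at least $1-\epsilon$. Throughout, $0<\epsilon<1/2$.

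An instance is *admissible* if (E) no item of a menu lies in the convex hull of the others, and (T) no two distinct non-singleton menus are translates. Xiao and Jia prove that every table can be approximated exactly when these conditions hold.

## 3. Trees and Dense Circuits

**Definition 1 (Connectivity).** A circuit is a *tree* if every node except the sink has exactly one successor. It is *layered* if its sources form the first layer and all edges join consecutive layers. It is *dense* if it is layered and contains all such edges.

**Lemma 2 (Unfolding and masking).** *An $n$-node circuit of depth $k$ has the same output as a tree of the same depth and norm with at most $n^{k-1}$ nodes. On a finite menu family, a layered circuit can be approximated arbitrarily well, with the same norm, on any dense graph of the same depth whose layers are at least as wide.*

It therefore suffices to give layered constructions and bound their layer widths.

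## 4. Structural Results

We first separate the two architectures on an explicit task and then compare their sizes as universal models. Proofs are in Appendix B.

### 4.1. A Connectivity Separation

Take an outside option with features $(0,0)$ and $m\ge2$ products with features $(1,t_i)$, where $t_i=i/m$ and $0\le i<m$. Menu $i$ offers product $i$ and the outside option. In the *alternation task*, the target is the product when $i$ is odd and the outside option when $i$ is even. This instance is admissible. Each source is a binary logit with an intercept and one attribute.

**Theorem 3 (Connectivity separation).**

*(a) For every $k\ge2$ there is a constant $A_k$ such that a dense depth-$k$ circuit with $O(k\,m^{1/(k-1)})$ nodes and norm at most $(m/\epsilon)^{A_k}$ solves the alternation task with error at most $\epsilon$.*

*(b) Fix $D,A\ge1$ and $0<\eta<1$. Every tree with depth at most $D$, norm at most $m^A$, and at most $m^{1-\eta}$ sources gives the targets mean probability at most*

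$$
\tfrac12+O_{D,A,\eta}(m^{-\eta/2}).
$$

By Jensen's inequality, the trees in (b) have mean negative log-likelihood at least $\log2-o(1)$.

**Corollary 4 (Optimal sizes).** *Fix $k\ge2$ and any sufficiently large constant $A$. Among circuits of depth at most $k$ and norm at most $m^A$ that solve the alternation task with error at most $1/3$, the minimum size is*

$$
m^{1/(k-1)+o(1)}\ \text{ for dense circuits},
\qquad
m^{1+o(1)}\ \text{ for trees}.
$$

*The first rate is also optimal among arbitrary graphs.*

Thus the exponent $k-1$ in Lemma 2 is exact, and each additional layer reduces the optimal dense size by a power of $m$. For $k\ge4$ the separation persists if parameters are counted instead of nodes, since the dense circuit has $O_k(m^{2/(k-1)})$ parameters.

**Why sharing helps.** The dense circuit reads one base-$n$ digit of $i$ per layer, where $n\approx m^{1/(k-1)}$. All units in a layer select the same few predecessors, but mix them in different proportions. A tree must recompute those predecessors for each unit. To rule out other methods, we approximate every output by a piecewise polynomial in $t$ and show that an MNL unit needs little more than the sum of its predecessors' numbers of pieces. In a tree, each source enters that sum once.

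### 4.2. Universality

The next result concerns typical tables on a fixed item pool. Its lower bound also covers trees of growing depth, including the complete binary trees used by Xiao and Jia.

**Theorem 5 (Affinely independent catalogs).**

*(a) For every $N$, one dense depth-3 graph with $O(N^32^{N/2})$ nodes achieves error $\epsilon$ on every table over every affinely independent $N$-item catalog, with norm at most $C_X\log(1/\epsilon)$. For one-hot items, $C_X=2^{O(N^2)}$.*

*(b) Take $N\ge3$ one-hot items and all menus. For all but a fraction $2^{-2^{N-2}}$ of the tables, every circuit with error at most $1/3$, $e$ edges, depth $D$, and norm at most $B$, where $B\ge2$, satisfies*

$$
(e+1)\,D\log B=\Omega(2^N/N^2).
$$

An $n$-node graph has $e+1\le n^2$, and a tree has $e+1=n$. If $D\log B$ is polynomial in $N$, graphs therefore need $2^{N/2}/N^{O(1)}$ nodes and trees need $2^N/N^{O(1)}$. Part (a) and its unfolding attain both rates. The graph of Xiao and Jia has linearly many edges, so its size is nearly optimal among equally sparse graphs in this regime.

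**Theorem 6 (Universality at depth 4 with optimal size).**

*(a) For every $m$, one dense depth-4 graph with $5m+6$ nodes achieves error $\epsilon$ on every table over every admissible instance with $m$ menus, with norm at most $C_X\log(1/\epsilon)$. For $N$-item catalogs in convex position, $O(N^3\sqrt m)$ nodes also suffice.*

*(b) Some admissible planar instance with $m$ menus has a table that requires $m$ sources for error below $1/2$, at every depth and norm.*

## 5. Conclusion

At each fixed depth, sharing units can save the entire polynomial factor that unfolding permits. For typical one-hot tables it saves a square root. These are asymptotic statements about representation, and they do not conflict with the small differences observed on hotel data. Our separations restrict the norm, and the exact exponent in Corollary 4 also requires fixed depth. We do not know whether the separations hold for unrestricted tastes.

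## Appendix A. Proof of Lemma 2

Create a tree node for each directed path ending at the sink, and give it the parameters of the path's first node. By induction, it has that node's output. A path is specified by its at most $k-1$ other nodes, padded with the sink, so there are at most $n^{k-1}$ paths.

For masking, give new nodes zero tastes and zero incoming biases. Let the biases on new edges into old nodes tend to $-\infty$. Layer by layer, the old nodes' outputs converge to their original values. ∎

## Appendix B. Proofs for Section 4

### B.1. Tools

Differentiating the softmax gives

$$
\|\operatorname{softmax}(z)-\operatorname{softmax}(z')\|_1\le2\|z-z'\|_\infty. \tag{1}
$$

We use two classical results.

- **Markov's inequality.** A polynomial $G$ of degree at most $r$ satisfies $\sup_I|G'|\le2r^2|I|^{-1}\sup_I|G|$ on an interval $I$.
- **The Davenport–Schinzel bound** (a weak form of Szemerédi 1974). A sequence on $Q$ symbols, with no equal adjacent terms and no subsequence of length $r$ alternating between two distinct symbols, has length $O_r(Q\log 2Q)$.

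We also need a slight extension of Xiao and Jia's softening lemma. Call a node *scaled* if its taste and incoming biases are multiplied by $T$, and *fixed* otherwise. In the *limit circuit*, fixed nodes act as usual, and scaled nodes average uniformly over their highest-scoring items or predecessors.

**Lemma 7 (Softening).** *On a finite menu family, every output is within $O(e^{-cT})$ of its output in the limit circuit, for some $c>0$.*

*Proof.* Use topological induction. The claim is immediate at sources, and fixed nodes are Lipschitz in their inputs. At a scaled interior node, the logits differ from $T$ times the limiting scores by $O(Te^{-cT})$. The softmax of $T$ times the limiting scores converges exponentially to the uniform law on the maximizers. Apply (1) and decrease $c$. ∎

### B.2. Proof of Theorem 3(a)

In B.2 and B.3, $p_v$ denotes the probability of the product, so that $\mu_v=p_v\cdot(1,t)$.

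**Digits.** Let $n$ be the least even integer with $n^{k-1}\ge m$, and put $P_\ell=n^{k-1-\ell}$ for $1\le\ell\le k-1$. On menu $i$, define digits $q_\ell\in\{0,\dots,n-1\}$ and remainders by

$$
r_1=i,\qquad r_\ell=q_\ell P_\ell+r_{\ell+1},\qquad 0\le r_{\ell+1}<P_\ell .
$$

Since $n$ is even, $q_{k-1}\equiv i\pmod2$. For $0\le q<n$, define the affine function

$$
L_{\ell,q}(r)=\sum_{a=1}^{q}\left(r-aP_\ell+\tfrac12\right).
$$

At $r=r_\ell$, the summand is at least $1/2$ for $a\le q_\ell$ and at most $-1/2$ otherwise. Hence

$$
\Delta_{\ell,q}:=L_{\ell,q_\ell}(r_\ell)-L_{\ell,q}(r_\ell)\ge\tfrac12\qquad(q\ne q_\ell). \tag{2}
$$

**Labels.** We label nodes by affine functions, working down from layer $k-1$. That layer has $n$ nodes, labeled $L_{k-1,q}$.

Suppose the labels in layer $\ell+1$ have coefficients of absolute value at most $M$, where $M\ge1$. Put

$$
g_1(r)=4Mr,\qquad g_2(r)=4M,\qquad g_3(r)=-4M(r+1).
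$$

Each of these labels is a convex combination $\sum_j\lambda_jg_j$ with all $\lambda_j>0$. Set $E=5Mn^{k-1}$ and $K=K_\ell=CkE^2$, for a large absolute constant $C$. Layer $\ell$ has $3n$ nodes $(q,j)$, labeled

$$
K^2L_{\ell,q}(r)+g_j(r-qP_\ell).
$$

Each step increases the coefficients polynomially in $M$ and $m$. The labels in layer 1 are therefore bounded in absolute value on $[0,m]$ by some $M_1$ with $1\le M_1\le m^{O_k(1)}$.

**Parameters.** Make two copies of these layers, indexed by $c\in\{0,1\}$. Put

$$
\pi_0=\epsilon/4,\qquad \pi_1=1-\pi_0,\qquad \nu=\pi_0\pi_1,\qquad \delta=\frac{\nu^2}{8kM_1^2}.
$$

In copy $c$, write each output as $p=\pi_c+\delta\xi$. A source labeled $f$ receives the taste satisfying

$$
w^\top(1,t)=\log\frac{\pi_c}{1-\pi_c}+\frac{\delta f(mt)}{\nu}.
$$

Taylor's theorem gives $|\xi-f(i)|\le\delta M_1^2/\nu^2=1/(8k)$. It follows that $|p-\pi_c|\le2\delta M_1\le\epsilon/4$. Every node in copy $c$ averages such sources, so its output is within $\epsilon/2$ of $c$.

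A node in layer $\ell+1$ labeled $\sum_j\lambda_jg_j$ receives taste $(1/(K_\ell\delta),0)$. Its edge from node $(q,j)$ of the same copy has bias $\log\lambda_j$.

**The invariant.** Let $z_1=0$ and $z_{\ell+1}=z_\ell+K_\ell^2L_{\ell,q_\ell}(r_\ell)$. These offsets depend on the menu but are the same in both copies. We claim that a node in layer $\ell$ labeled $f$ satisfies

$$
|\xi-z_\ell-f(r_\ell)|\le\frac{\ell}{8k}. \tag{3}
$$

We have proved this for $\ell=1$. If it holds in layer $\ell$, then

$$
\xi_{q,j}=z_{\ell+1}-K^2\Delta_{\ell,q}+y_{q,j},
$$

where $|y_{q,j}-g_j(r_\ell-qP_\ell)|\le\ell/(8k)$, and hence $|y_{q,j}|\le E$. A successor labeled $f=\sum_j\lambda_jg_j$ uses routing weights proportional to

$$
\lambda_j\exp\left(-K\Delta_{\ell,q}+y_{q,j}/K\right).
$$

By (2), these weights are within $O(E/K+ne^{-K/2})$ in $\ell_1$ of the law that puts mass $\lambda_j$ on $(q_\ell,j)$. Under that law, the mean of $y_{q,j}$ is within $\ell/(8k)$ of $f(r_{\ell+1})$. Under the actual weights, the mean of $K^2\Delta_{\ell,q}$ is $O(nK^2e^{-K/2})$, because $xe^{-Kx}$ decreases for $x\ge1/2$. The added error is thus

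$$
O\left(E^2/K+nK^2e^{-K/2}\right),
$$

which is at most $1/(8k)$ for large $C$. This proves (3).

**The sink.** In layer $k-1$, keep node $q$ only in copy $c=q\bmod2$. Give the sink taste $(T/\delta,0)$, where $T=4\log(2n/\epsilon)$, and put bias $-T\pi_c/\delta$ on edges from copy $c$. Its logits are $T\xi$.

By (2) and (3), node $q_{k-1}$ leads by at least $T/4$, so it receives routing weight at least $1-\epsilon/2$. Its output is within $\epsilon/2$ of $i\bmod2$. The error is therefore at most $\epsilon$.

Every layer has at most $6n$ nodes, and the norm is $O(T/\delta)\le(m/\epsilon)^{O_k(1)}$. Applying this construction with $\epsilon/2$ and then Lemma 2 gives a dense circuit. ∎

### B.3. Proofs of Theorem 3(b) and Corollary 4

Fix an integer $s\ge1$. In this subsection, $C$ denotes constants that depend only on $s$. A function $f:[0,1]\to[0,1]$ *has $Q$ pieces* if its domain splits into at most $Q$ intervals, with single points allowed, on each of which it is a polynomial of degree at most $s$.

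**Lemma 8 (An MNL unit is nearly additive).** *Let $f_u$ have $Q_u$ pieces for $1\le u\le J$, and put $Q=\sum_uQ_u$. For an affine function $a$ and reals $b_u$, set*

$$
g_u=af_u+b_u,\qquad F=\frac{\sum_uf_ue^{g_u}}{\sum_ue^{g_u}}.
$$

*For every $0<\delta<1$, some function with*

$$
C\,Q\log^2(2Q)\log(2m)\,\delta^{-1/(s+1)}
$$

*pieces is within $\delta$ of $F$ at every $t_i$.*

Cutting only where the largest $g_u$ changes would not suffice. Another score can briefly approach the maximum and create a narrow bump in $F$. We locate these bumps using the upper envelopes of $g_u\pm\tau g_u'$.

*Proof.* **Step 1: the cuts.** Fix $\tau>0$ and a sign. On its pieces, $g_u\pm\tau g_u'$ is a polynomial of degree at most $s+1$. Exclude the finitely many endpoints of pieces and roots of nonzero differences between these polynomials. At any other point, call the piece of largest value the *leader*, breaking ties by the index $u$. List the leaders from left to right and delete immediate repetitions.

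Suppose two pieces alternate in a subsequence of length $s+5$. Their domains are intervals, so both are defined at the middle $s+3$ occurrences. By the tie rule, their polynomials are distinct. Their difference then changes sign $s+2$ times, which is impossible. The Davenport–Schinzel bound shows that the leader changes at most $CQ\log(2Q)$ times.

Cut $[0,1]$ at all endpoints of pieces and at all changes of leader, for both signs and for every power of two $\tau$ in $[1/(8(s+1)^2m),1]$. This makes at most $CQ\log(2Q)\log(2m)$ cuts. A cut point, or an open cell of length at most $1/m$, contains at most one $t_i$, so a constant approximates $F$ exactly as required there.

**Step 2: score gaps vary by a bounded factor.** Let $I$ be a longer cell. Choose one of our values of $\tau$ with

$$
\frac{|I|}{8(s+1)^2}\le\tau\le\frac{|I|}{4(s+1)^2}.
$$

Let $u^+$ and $u^-$ lead on $I$ for the two signs, and put $G=g_{u^+}-g_{u^-}$. Then $G+\tau G'\ge0$ and $G-\tau G'\le0$, so $|G|\le\tau|G'|$. Markov's inequality gives $\sup_I|G|\le\frac12\sup_I|G|$, and hence $G=0$.

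The two leaders therefore have the same score polynomial $g_*$. For every $u$, the gap $G_u=g_*-g_u$ satisfies $G_u\pm\tau G_u'\ge0$, that is,

$$
\tau|G_u'|\le G_u\quad\text{on }I.
$$

Grönwall's inequality yields

$$
\sup_IG_u\le e^{8(s+1)^2}\inf_IG_u. \tag{4}
$$

**Step 3: derivatives.** Rescale $I$ to have length one. For $1\le j\le s+1$, Markov's inequality and (4) give the pointwise bounds $|G_u^{(j)}|\le CG_u$ and $|f_u^{(j)}|\le C$. Put $Z=\sum_ue^{-G_u}\ge1$ and $Y=\sum_uf_ue^{-G_u}$. Then

$$
|Z^{(j)}|,\ |Y^{(j)}|\le C\sum_u(1+G_u)^je^{-G_u}.
$$

Let $\Lambda=1+2\log J$. The terms with $G_u\le2\log J$ sum to at most $\Lambda^jZ$. Each remaining term is at most $Ce^{-G_u/2}\le C/J$. Both derivatives are therefore at most $C\Lambda^jZ$ in absolute value. Applying Leibniz's rule to $Y=FZ$ gives $|F^{(j)}|\le C\Lambda^j$ by induction on $j$.

Split $I$ into $\lceil C\Lambda\delta^{-1/(s+1)}\rceil$ equal intervals. On each, a Taylor polynomial $P$ of degree $s$ is within $\delta/2$ of $F$. The polynomial $(P+\delta/2)/(1+\delta)$ takes values in $[0,1]$ there and is within $\delta$ of $F$. Since $J\le Q$, the stated count follows. ∎

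*Proof of Theorem 3(b).* Put

$$
B=m^A,\qquad \delta=\frac{(5B)^{-D}}m,\qquad R=m^{\eta/(2D)}.
$$

Choose $s$ so that $(AD+1)/(s+1)<\eta/(2D)$. For large $m$, Lemma 8 then produces at most $RQ$ pieces whenever $Q\le2m$.

Every node has the form in Lemma 8 with $a(t)=w_v^\top(1,t)$, and $|a(t)|\le2B$. For a source, take the constant inputs $0$ and $1$ and zero biases. By (1), errors of at most $\xi$ in the inputs change the output by at most $(1+4B)\xi$.

By induction, a subtree with depth $h$ and $L$ sources has an approximant with $2LR^h$ pieces and error at most $(5B)^h\delta$ at every $t_i$. Indeed, the predecessors' subtrees have disjoint sets of sources, so their approximants have at most $2LR^{h-1}\le2m$ pieces in total. The new error is at most

$$
(1+4B)(5B)^{h-1}\delta+\delta\le(5B)^h\delta.
$$

The sink's output $p$ is thus within $1/m$, at every $t_i$, of a function with $Q\le2m^{1-\eta/2}$ pieces. That function has at most $sQ$ monotone parts. An alternating sum of a monotone sequence in $[0,1]$ has absolute value at most one. The mean target probability is therefore

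$$
\frac1m\Big(\lceil m/2\rceil-\sum_i(-1)^ip(t_i)\Big)\le\frac12+\frac{sQ+2}{m}.\qquad∎
$$

*Proof of Corollary 4.* Theorem 3(a) gives both upper bounds, because a dense depth-2 circuit is a tree. Theorem 3(b) gives the lower bound for trees. Applied to the unfolding of an $n$-node graph, it gives $n^{k-1}>m^{1-\eta}$ for every fixed $\eta$ and all large $m$. ∎

### B.4. Proof of Theorem 5

**Sources.** Extend the table to all menus. By affine independence, any vector of item utilities is realized by a taste, up to an irrelevant additive constant and with norm at most a constant $K_X$ times the largest absolute utility. For one-hot items, $K_X=\sqrt N$.

Split $[N]$ into sets $I$ and $J$ of size at most $\lceil N/2\rceil$. Use the following sources.

- For $W\subseteq I$ or $W\subseteq J$, source $Q_W$ ranks $W$ first and then the other items in increasing order. In particular, $Q_\varnothing$ reports $\min S$.
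- For $W\subseteq J$ and $i\notin W$, source $Q_{W,i}$ ranks $W$ first, then $i$, and then the other items in increasing order.
- A fixed source $R$ gives item $j$ weight $\rho^j$, where $\rho=4^{-N-1}$. It gives $\min S$ probability at least $1-4^{-N}$, and every offered item probability at least $\rho^N$.

Rankings use the utilities $0,\dots,N-1$. All nodes except $R$ will be scaled. We first describe the limit circuit.

**Middle nodes.** Group the menus with $c(S)\ne\min S$ by

$$
y=\min S,\qquad i=c(S),\qquad |S|,\qquad A=S\cap I.
$$

There are $O(N^32^{N/2})$ groups. No member of a group meets the set $O=\{j:j<y\}\cup(I\setminus A)$.

Give each group a node $H$ with utility $\Lambda=9\rho^{-N}$ on $O$, utility $4$ at $y$, utility $2$ at $i$, and utility $0$ elsewhere. Its predecessors are:

1. $R$, with bias $-4$, and $Q_\varnothing$, with bias $-3$;
2. $Q_{J\setminus(S'\cup O),\,i}$ for each member $S'$, with bias $0$;
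3. every $Q_W$ such that $W$ avoids $O\cup\{y,i\}$ and meets every member, with bias $0$.

*Case 1: $S$ meets $O$.* Source $R$ scores at least $5$. A ranking source scores above $4$ only by reporting an item of $O$, which must then be $\min S$. Thus $H$ gives $\min S$ probability at least $1-4^{-N}$.

*Case 2: $S$ avoids $O$ and contains $y$.* Now $y=\min S$. Source $R$ scores at most $0$, and $Q_\varnothing$ scores $1$. Hence $H$ reports $i$ if some zero-bias predecessor reports $i$ and none reports $y$. Otherwise it reports $y$.

If $S$ is a member, its own source of type 2 reports $i$, and no source of type 2 or 3 reports $y$. So $H$ reports $i$.

Suppose $S$ is not a member but some zero-bias predecessor reports $i$. That predecessor has type 2, so $i\in S\subsetneq S'$ for some member $S'$. If there is a $j\in A\setminus S$, take $W=\{j\}$. Otherwise every member has more items in $J$ than $S$ does, and we take $W=J\setminus(S\cup O)$. In both cases $Q_W$ has type 3 and reports $y$. So $H$ reports $y$ on every non-member in Case 2.

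*Case 3: $S$ avoids $O\cup\{y\}$.* We use only that $\min S>y$.

**The sink.** Give item $j$ utility $-4^{N+1-j}$. The sink receives $Q_\varnothing$ through a one-input relay with bias $0$, and each $H$ with bias $-2\cdot4^{N-y}$.

The utility gain of $H$ over $\min S$ is at least $3\cdot4^{N-y}$ on its members. On other menus it is at most $1$ in Case 1, zero in Case 2, and at most $4^{N-y}$ in Case 3. So $H$ beats the relay by at least one on its members and loses by at least one elsewhere. The sink therefore reports $c(S)$ on every menu.

**The norm.** Every comparison used above has margin at least one, and all utility ranges and fan-ins are at most $\Lambda$. Scale by $T=2\log(8\Lambda^2/\epsilon)$.

Ranking sources err by at most $Ne^{-T}$, which moves the unscaled middle scores by at most $1/4$. Each middle output is then within total variation $2\Lambda e^{-T/2}$ of a distribution with the properties stated above. This moves the unscaled sink scores by at most $1/4$. The final error is at most $3\Lambda e^{-T/2}<\epsilon$, and the norm is at most $K_X\Lambda T$. Lemma 2 completes (a).

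**The lower bound.** We may assume that $e<2^N$ and that $B$ is a power of two. The circuit has $n\le e+1$ nodes. Put $\delta=(3B)^{-D}/10$.

At each interior node, shift the biases so that the largest is zero. Raise any bias below $-2B-\log(n/\delta)$ to that value. Since $|w_v^\top\mu_u|\le B$, the affected edges carry total weight at most $\delta$ both before and after this change. Then round all biases and taste coordinates to multiples of $\delta$.

By (1), an $\ell_1$ error $\xi$ in the inputs of a node now becomes at most $(1+2B)\xi+6\delta$. At the sink, the error is at most $\frac32(3B)^D\delta<1/6$. Each target retains probability above $1/2$, so the rounded circuit determines the table.

There are $nN+e$ parameters, each described by $O(D\log B+N)$ bits. Including the graph, $D$, and $\log_2B$, the description takes $O((e+1)N^2D\log B)$ bits. There are at least $2^{2^N-N-1}\ge2^{2^{N-1}}$ tables, and fewer than $2^{2^{N-2}}$ descriptions shorter than $2^{N-2}$ bits. This proves (b). ∎

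### B.5. Proof of Theorem 6

Discard singleton menus, on which every circuit is correct. By Lemmas 2 and 7, it suffices for (a) to build a layered limit circuit that reports every target exactly. The use of a generic direction and a fixed soft source follows Xiao and Jia.

**Heights.** Choose $v$ so that $z\mapsto v^\top z$ is injective on the set of differences $x_i-x_j$, and scale $v$ so that distinct values are at least $4$ apart. On menu $S$, the *height* of an item or summary $\mu$ is $v^\top\mu-\min_{j\in S}v^\top x_j$. Let $\omega(S)$ be the largest item height, called the *width*, and let $\gamma(S)$ be the height of the target.

Let $P_\pm$ be sources with tastes $\pm Tv$, and let $R$ be a fixed source with taste $\rho v$. If the items of $S$ have heights $h_j$, then $R$ has height

$$
g(S)=\frac{d}{d\rho}\log\sum_{j\in S}e^{\rho h_j}.
$$

If two menus gave the same function of $\rho$, they would have the same set of heights. By the choice of $v$ they would be translates, contrary to (T). These functions are analytic, so we can fix a large $\rho$ for which the values $g(S)$ are distinct and $\omega(S)-1<g(S)<\omega(S)$.

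Sort the menus by $g$. Menus of equal width are consecutive and form a *class*. Cut each class into consecutive *blocks* of $L$ menus, with the last block possibly shorter.

**Layer 2.** Let $\operatorname{Clip}(Q,\tau)$ be a node with taste $-Tv$, predecessors $Q$ and $P_-$, and biases $T\tau$ and $0$. It copies $Q$ when the height of $Q$ is below $\tau$, and copies $P_-$ when that height is above $\tau$.

By (E), we can choose $r\le m$ pairs $(u,\gamma)$ such that, for each menu $S$, some pair has $\gamma=\gamma(S)$ and a direction $u$ that ranks $c(S)$ first. Perturb the directions to remove ties. For each pair, create a source $Q_u$ with taste $Tu$ and a node $G_{u,\gamma}=\operatorname{Clip}(Q_u,\gamma+1)$. This node always reports an item of height at most $\gamma$.

For a block $\beta$ of width $\omega_0$, choose $a_\beta<a_\beta'$ in $(\omega_0-1,\omega_0)$, neither a value of $g$, such that $\beta=\{S:a_\beta<g(S)<a_\beta'\}$. Put $U_\beta=\operatorname{Clip}(R,a_\beta')$.

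Also create a fixed node $V_\beta$. Writing $a=a_\beta$ and $\alpha=2/(\min_\beta g-a)$, give it taste $-\alpha v$, predecessors $P_-,P_+,R$, and respective biases

$$
\log(1-a/\omega_0),\qquad \alpha\omega_0+\log(a/\omega_0),\qquad \alpha a.
$$

On the class of $\beta$, its height is

$$
a+\frac{g(S)-a}{1+e^{\alpha(g(S)-a)}}.
$$

This is below $a$ on earlier blocks. From block $\beta$ onward it is above $a$ and strictly decreasing, because $x/(1+e^{\alpha x})$ decreases for $\alpha x\ge2$. Consequently, for $S'\in\beta$ and $S$ in the same class:

> $(*)$ $U_\beta$ is higher on $S$ than on $S'$ exactly when $S$ lies in $\beta$ after $S'$. Likewise, $V_\beta$ is higher on $S$ than on $S'$ exactly when $S$ lies in $\beta$ before $S'$.

Both heights on $S'$ lie in $(\omega_0-1,\omega_0)$. Finally, relay $P_+$ through layers 2 and 3.

**Layer 3.** Group the menus with $\gamma(S)<\omega(S)$ by their width $\omega_0$, their target height $\gamma$, and their position within a block. A group has at most one member in each block.

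Give each group a node $H$ with taste $Tv$. An edge with *threshold* $\theta$ has bias $-T\theta$, so its score is the predecessor's height minus $\theta$. The predecessors are:

1. every $G_{u,\gamma}$ with this value of $\gamma$, with threshold $\gamma$;
2. for each block $\beta$ of the class that contains a member, $U_\beta$ and $V_\beta$, with thresholds just above their heights on that member; for each other block of the class, $U_\beta$, with threshold $a_\beta$;
3. the relay of $P_+$, with threshold $\omega_0+1$;
4. $U_\beta$ for the last block before the class, if there is one, with threshold $\gamma+1$.

Here "just above" means below $\omega_0$ and below every larger height that the node takes on the class. Thresholds of type 2 lie in $(\omega_0-1,\omega_0)$, and all thresholds are at least $\gamma$. Scores of type 1 are never positive.

On a member $S$, all scores of types 2–4 are negative, by $(*)$ and the choice of thresholds. Some predecessor of type 1 scores zero, and every such predecessor reports $c(S)$. So $H$ reports $c(S)$.

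On a non-member $S$, every highest-scoring predecessor has height above $\omega(S)-2$:

- If $\omega(S)=\omega_0$, the block of $S$ supplies a positive score. Only scores of type 2 can be positive, so the winning heights exceed $\omega_0-1$.
- If $\omega(S)>\omega_0$, type 3 scores $\omega(S)-\omega_0-1>0$, while types 1 and 4 score at most zero. Every winner therefore has threshold above $\omega_0-1$.
- If $\omega(S)<\omega_0$, type 4 scores $g(S)-\gamma-1>\omega(S)-\gamma-2$, and every winner has threshold at least $\gamma$.

**The sink.** Use taste $-Tv$, bias zero on each $H$, and bias $3T$ on the relay of $P_+$. The relay scores $3-\omega(S)$, which beats every $H$ whose group does not contain $S$. If $\gamma(S)=\omega(S)$, the relay wins and reports the target. Otherwise the node of the group containing $S$ scores $-\gamma(S)\ge4-\omega(S)$ and wins.

**Size.** With $b$ blocks and $h$ groups, the layers have $r+3$, $r+2b+1$, $h+1$, and $1$ nodes. Since $r,b,h\le m$, the total is at most $5m+6$.

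In convex position, one direction per item suffices, and $\gamma(S)$ is determined by the target and the lowest item. Hence $r\le N^2$. Taking $L=\lceil\sqrt m\rceil$ gives $b\le\sqrt m+N^2$ and $h\le N^3L$. A catalog has finitely many families and tables, so the norm constant can be chosen to depend only on $X$. This proves (a).

**The lower bound.** For $1\le j\le m$, take the menu

$$
\{(0,0),\ (j,-1),\ (-j-1,1)\},
$$

with target $(0,0)$. Each menu is a nondegenerate triangle. A translation between two of them would preserve the order of the second coordinates and hence fix $(0,0)$. The instance is therefore admissible.

The output is a mixture of source distributions. Error below $1/2$ thus requires, on each menu, a source that ranks $(0,0)$ strictly first. On menu $j$, its taste $w$ must satisfy $jw_1<w_2<(j+1)w_1$. These $m$ regions are disjoint, so at least $m$ sources are needed. ∎
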